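# On the Gaussian Conditional Independence Models with Unique Maximum Likelihood Estimates

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Every list of conditional independence statements defines a family of multivariate normal distributions. When the list comes from a chain graph with the Lauritzen–Wermuth–Frydenberg (LWF) Markov property, maximum likelihood estimation is a convex problem. This paper proves the converse. If the maximum likelihood estimate is unique for every positive definite sample covariance matrix, then the family is an LWF chain graph model. The list is arbitrary, and no graph, smoothness or parametrization is assumed. Uniqueness, continuity and convexity of maximum likelihood estimation are therefore equivalent for these models.

*Key words:* chain graph, Chebyshev set, conditional independence, graphical models, Markov equivalence, maximum likelihood, multimodality

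## 1. Introduction

Chain graphs (Lauritzen & Wermuth, 1989; Frydenberg, 1990) generalize both undirected graphs and acyclic digraphs. Andersson, Madigan & Perlman (1997) determined when a chain graph is Markov equivalent to a graph of either simpler kind. Their motive was statistical, since such an equivalence makes the model easier to fit.

Chain graphs are themselves easy to fit, because their Gaussian log-likelihood is concave in suitable parameters. Several later classes lack this property. The likelihood can be multimodal for seemingly unrelated regressions (Drton & Richardson, 2004), and for ancestral graphs and chain graphs with the alternative Markov property (Drton, 2004). Alexandr & Hoşten (2022) study the sets of samples that share an estimate in various Gaussian models. An arbitrary list of conditional independencies need not come from any graph, and its model may be singular or reducible (Drton & Xiao, 2010).

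We ask three questions about such an arbitrary model.

1. When is the maximum likelihood estimate always unique?
2. When can it be chosen to depend continuously on the data?
3. When does some reparametrization make the log-likelihood strictly concave?

Theorem 3.1 gives the same answer to all three: exactly when the model is that of a chain graph. Earlier characterizations of graphical models, such as Sadeghi's (2017), impose axioms on the independencies. Here the graph is recovered from a property of the likelihood alone.

Section 4 constructs the graph and section 5 shows that it has the right Markov property. The analytic lemmas are proved in the Appendix. The first two adapt the convexity and "sun" arguments from the theory of Chebyshev sets; see Bauschke *et al.* (2009) for Bregman distances. The third supplies the main mechanism. Collinear parents make the likelihood flat along a line of the model, and uniqueness forces this flatness to persist at other points.

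## 2. Definitions and notation

Let (x_v : v ∈ V) be finitely many real, centred, jointly normal variables with positive definite covariance Σ. A *statement* (i, j | C), symmetric in i ≠ j, asserts that x_i and x_j are independent given x_C, where C ⊆ V∖{i, j}. Every Gaussian conditional independence between sets is a conjunction of statements.

Fix a set L of statements, and let M be the set of Σ satisfying them. For a sample covariance S, a maximum likelihood estimate minimizes

ℓ_S(Σ) = log det Σ + tr(SΣ⁻¹)

over M. One exists whenever S ≻ 0. We also regard ℓ_S as a function of K = Σ⁻¹.

For A ⊆ V, let M_A be the model on A given by the statements (i, j | C ∩ A) with i, j ∈ A and (i, j | C) ∈ L. A block diagonal matrix lies in M if and only if its blocks lie in the corresponding models M_A.

For chain graphs, anterior sets, moral graphs and minimal complexes we follow Andersson *et al.* (1997). The Gaussian model of a chain graph H is M(H). Give its chain components distinct *levels* that increase along arrows. A path is *rising* if its level never decreases. It is a *valley* if its level first weakly decreases and then weakly increases.

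A *route* is a path that may repeat vertices. Its *sections* are its maximal undirected pieces, and a *collider* is a section entered by arrows at both ends. A route is *open*, given C, if all its other sections miss C. It is *superactive* if in addition every collider meets C.

We use four known results.

- C separates i and j by the moral graph criterion if and only if no superactive route joins them (Studený, 1998, lem. 5.1).
- Some member of M(H) satisfies only those statements that are separations in H (Peña, 2011).
- Chain graphs are Markov equivalent if and only if they have the same skeleton and minimal complexes (Frydenberg, 1990; Andersson *et al.*, 1997, th. 3.1).
- M(H) is parametrized by the conditional laws N(K_τ⁻¹B_τx_<, K_τ⁻¹) of the components τ given the lower variables x_<. Here K_τ ≻ 0, and K_τ and B_τ vanish at the missing edges (Lauritzen & Wermuth, 1989; Peña, 2011).

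The *weight* of an edge is its entry in −K_τ or B_τ. In these parameters,

ℓ_S = ∑_τ {−log det K_τ + tr(K_τS_ττ) − 2tr(B_τS_<τ) + tr(K_τ⁻¹B_τS_<<B_τ′)}. (2.1)

## 3. The uniqueness of the maximum likelihood estimate

**Theorem 3.1**
*For any set L of statements, the following are equivalent:*

(1) *For every S ≻ 0, ℓ_S has exactly one minimizer on M.*

(1′) *A minimizer can be chosen as a continuous function of S ≻ 0.*

(1″) *Some bijection from a convex set onto M makes every ℓ_S, S ≻ 0, strictly convex.*

(2) *M = M(H) for some chain graph H.*

*Proof.* The function (2.1) is strictly convex, so (2) ⇒ (1″) ⇒ (1). Compactness of the sublevel sets gives (1) ⇒ (1′).

Let K(·) be a continuous choice and let K* be any minimizer at S. Comparing optimality at S and at S + εD gives tr{K(S + εD)D} ≤ tr(K*D) for ε > 0. Letting ε → 0 for every symmetric D gives K* = K(S). Thus (1′) ⇒ (1).

The implication (1) ⇒ (2) is proved in sections 4 and 5. □

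*Remark 3.1.* The theorem covers the Gaussian independence models of ancestral graphs, regression graphs, alternative chain graphs and cyclic digraphs. Each is either an LWF model or has several global maxima for some sample. Vector-valued variables are covered by taking V to index their coordinates.

*Remark 3.2.* Normality matters. Drton (2009) gives discrete models of another chain graph type whose likelihood is unimodal.

*Example 3.1.* Impose 1 ⊥ 2, 3 ⊥ 4 and {1, 2} ⊥ {3, 4} | 5. Every proper submodel M_A is that of an acyclic digraph. A chain graph for M would contain 1 → 5 ← 2 and 3 → 5 ← 4, hence also 1 → 5 ← 3, contradicting 1 ⊥ 3 | 5. So the estimate is not always unique.

**From now on assume (1).** If S is block diagonal, changing the signs in one block preserves M and ℓ_S. Hence

the minimizer for a block diagonal S ≻ 0 is block diagonal. (3.1)

Thus (1) passes to every M_A. By induction on |V|, we may fix for each proper subset A a chain graph H^A with M_A = M(H^A). For A = V∖{v} we write H^(v).

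## 4. The construction of the chain graph

If (i, j | C) ∈ L, call C a *separator* of i, j. Let G be the undirected graph joining the pairs that have no separator. A path in G is

- *forbidden* if some separator of its ends misses it;
- *free* if none of its subpaths is forbidden;
- *critical* if it is forbidden and no proper subpath is.

A *complex* is a chordless critical path, and a *pole* is an end of a complex. The vertex set of any forbidden path contains a complex. The segment of a path κ from u to v is κ[u, v].

A chain graph T on A ⊆ V is *admissible* if M(T) ⊆ M_A. An undirected tree is admissible exactly when all its paths are free.

Let T be a tree in G with two leaves i, j, its *feet*, that are non-adjacent in G. Direct the two edges at the feet away from them. The path from i to j is the *spine*, and the vertices other than the feet form the *interior*. Call T a *fork* if it is admissible and its spine is not all of V. In a fork the spine is the only forbidden path, and every separator of the feet misses T.

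Let U(i, j) be the union of the interiors of the forks with feet i, j. The next two lemmas contain everything that this section needs from (1).

**Lemma 4.1**
*If the spine is the only forbidden path in T, and no separator of the feet meets T off the spine, then T is admissible.*

*Proof.* See Appendix.

Thus a critical path that does not cover V is a fork. We also obtain an extension rule.

(E) Attach a new vertex z to an interior vertex of a fork. The result is a fork unless z lies in a separator of the feet or is an end of a critical path in the new tree.

**Lemma 4.2**
*Let F be a fork with feet a, b. None of the following can occur.*

(i) *There is a free path (a, Γ, y), where (a, Γ) is a path of F and y ∉ F is not adjacent to a. Either y lies in a separator of a, b, or some separator of b, y misses both Γ and the interior of the spine.*

(ii) *There is a free path (x, Γ, y), where Γ is a path in the interior of F and x, y ∉ F are non-adjacent. Each of x, y either lies in a separator of a, b, or has a separator from a foot that misses both Γ and the path of F from that foot to Γ.*

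(iii) *F is divided into end segments α ∋ a and δ ∋ b of its spine and a subtree Γ. A free path starts at p ∉ F, stays outside F until it enters α, and runs through all of α to a. Some (p, z | C) ∈ L has C missing this path. Either z ∈ Γ and C misses Γ, or z ∈ δ and C meets Γ but misses δ.*

(iv) *An end segment α ∋ a of the spine, with F∖α connected, is a path in the interior of a second fork that is otherwise disjoint from F. A separator of the feet of the second fork meets the interior of F.*

(v) *The interior Γ of F is a subtree of the interior of a fork F′ that avoids a and b. The feet of F′ have a separator not containing a. Each x ∈ F′∖Γ has a separator from a that either meets Γ or separates x from Γ in F′.*

*Proof.* See Appendix.

For a proper subset A, the results quoted in section 2 give three facts.

(A1) H^A has skeleton G_A, and its minimal complexes are the complexes within A. Every valley is free, and every chordless free path is a valley.

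(A2) For non-adjacent i, j, let U_A(i, j) be the set reached by rising paths from components having both i and j as parents. Its complement is anterior. So a valley that enters it from outside rises from then on.

Every fork within A has its interior in U_A(i, j), since for any other v the remaining vertices anterior to {i, j, v} separate i and j. Conversely, a tree formed by a path i → — ⋯ — ← j and rising paths leaving its interior is a fork, being Markov equivalent to a subgraph of H^A. In particular each u ∈ U_A(i, j) has a *rising fork*, consisting of a complex and a rising path to u.

It follows that the feet of a fork are poles. Also, U(i, j) = U_{V∖v}(i, j) whenever v ∉ U(i, j) ∪ {i, j}.

(A3) For (i, j | C) ∈ L with i, j ∈ A, take the moral graph of the set anterior in H^A to (C ∩ A) ∪ {i, j}, and delete C. Then i and j are disconnected. Two vertices of this graph are connected in it whenever C fails to separate them in some admissible graph within A. This applies to the ends of a free path that misses C.

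If some complex covers V, then G is that path and proposition 4.2 below is immediate. We exclude this case until then.

**Lemma 4.3**
*Let U = U(i, j), and suppose that at least two vertices lie outside U ∪ {i, j}. Then no chordless free path (x, Q, y) has x, y ∉ U and ∅ ≠ Q ⊆ U.*

*Proof.* By (A2), we may assume that x and y are the only vertices outside U ∪ {i, j}. Let q and q′ be their neighbours on Q. Then Q rises from q in H^(y), and from q′ in H^(x).

Take a rising fork for q in H^(y). It meets Q only on the lowest level of Q. If its spine meets Q, keep the two end segments of the spine up to their first contacts with Q. Otherwise cut its rising path at the first contact. Adding Q gives a fork F, by (A2). We call this *grafting* onto Q.

Attaching x at q does not give a fork. By (E), either x lies in a separator of i, j, or a critical path runs from x through q along F to a vertex p. In the second case Q ⊆ U(x, p), by (A2) in H^(y), so every separator of x, p misses Q. The same alternative holds for y, with a vertex p′.

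If each of p, p′ that occurs is a foot, lemma 4.2(ii) is contradicted. So suppose that p ∈ U. If p′ also occurs, both critical paths avoid one of i, j. With that vertex deleted we have x → q and y → q′, so (x, Q, y) is not a valley, contradicting (A1). Hence y lies in a separator of i, j.

In H^(i) the path (x, Q, y) rises. So there is a fork with feet p, x that has y as a further leaf. In H^(y), the rest of its interior is higher than p, whereas a rising fork for p ∈ U has no vertex higher than p. These two forks meet only in p, contradicting lemma 4.2(iv). □

**Lemma 4.4**
*Let κ be a complex with interior B, and let (i, j | C) ∈ L. If κ meets U = U(i, j), then B misses C ∪ {i, j}.*

*Proof.* Suppose not, and let a, b be the ends of κ. Call a vertex of κ *exposed* if a segment of κ that misses C joins it to a or b. By lemma 4.3, every vertex of κ ∩ U is exposed. In the moral graph of (A3), κ is closed into a cycle by the edge a — b. Hence:

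if free paths missing C lead from i and j to exposed vertices, then they and κ cover V. (4.1)

These paths may be single vertices.

*Case 1: i, j ∉ κ.* Take z ∈ B ∩ C. By lemma 4.3, κ ∩ U consists of one or two end segments of κ. In H^(z), take a rising fork for a lowest vertex of κ ∩ U.

Suppose that the first contacts of its spine with κ, from i and from j, lie in different end segments. Then the spine has a vertex off κ between them, contradicting (4.1). Otherwise we can graft onto one end segment, obtaining a fork that is disjoint from the rest of κ. This contradicts lemma 4.2(iv).

*Case 2: j ∈ κ, and those of i, j that lie on κ are exposed.* By (4.1), i ∉ κ. We shall find a rising path from i through U that first meets κ between a and j, possibly at a, and then follows κ to a. Since j is exposed, one of the two alternatives in lemma 4.2(iii) is then contradicted.

Suppose first that j ∈ B. Take a minimal fork F with feet i, j whose interior meets κ. Let P be its path from i to the first such vertex s, and name the ends so that s ∈ κ[a, j]. By (4.1), V = κ ∪ P. Minimality then gives F ⊆ A := P ∪ κ[a, j].

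In H^A, the valley κ[a, j] meets U_A(i, j) in an end segment that rises towards a. Take a rising path from i through U to a lowest vertex of this segment. Cut it at its first contact with κ and continue to a. This is the required path.

Suppose next that j = b, and take z ∈ B ∩ C. In H^(z), take a rising path from i through U to a lowest vertex of κ ∩ U. Cut it at its first contact s with κ. If κ[s, b] misses C, then s lies on the valley κ[z, b] of H^(a). It is then anterior to z or b, contradicting (A3). So κ[a, s] misses C. It lies in U by lemma 4.3, and therefore rises from s, as required.

*Case 3: j ∈ κ is not exposed.* Take y ∈ C ∩ κ[a, j] and y′ ∈ C ∩ κ[j, b]. In H^(y), let R be a shortest rising path from j through U to a vertex s ∈ κ. It is chordless, so it also rises in H^(y′). By symmetry let s ∈ κ[a, j]. Then κ[a, s] lies in U, by (A2) in H^(y′), and y lies between s and j.

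We first show that R meets a separator of a, b. The path formed by κ[b, j] and R is a valley in H^(y), and so is free. Its vertices other than s are disjoint from κ[a, s]. Suppose that R misses a separator C′ of a, b. The paths κ[a, j]R and κ[b, j]R, stopped before s, are valleys in H^(y′) and H^(y) respectively.

We may choose R more carefully, as follows. In H^(y), take a shortest rising path from j through U to a vertex of κ ∩ U on the lowest level of that set. All the preceding statements hold for this R, and now κ[s, a] also rises in H^(y). The path κ[b, j]Rκ[s, a] is then a valley in H^(y), so it is free, and R cannot miss C′. We use this choice of R from now on.

Let r be the first vertex of R that lies in some separator C′ of a, b. By lemma 4.1, κ together with the part of R before r is a fork. By lemma 4.2(i), r is adjacent to both a and b.

Suppose that V = κ ∪ {r}. Then C′ = {r}, and a complex with ends i, j has r in its interior. That complex meets U(a, b) at j. This is impossible by cases 1 and 2, which cover every separator of size one.

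So A = κ ∪ {r} is proper. Let x and w be the first vertices outside U along κ from a and from b. They lie strictly on opposite sides of j. Take a chordless path from x to w within κ[a, x] ∪ {r} ∪ κ[w, b]. Its interior contains r and lies in U.

In H^A, each of a, b, r is lower than the vertices of B adjacent to it, and a → r ← b is excluded because r ∈ C′. So this path is a valley, hence free, contradicting lemma 4.3. □

**Lemma 4.5**
*If an end of a complex κ lies in U(i, j), then so does its interior.*

*Proof.* Starting from that end, let z be the first interior vertex outside U(i, j), and let z⁻ precede it. By lemma 4.4, z is neither i nor j and lies in no separator of them. By (E), there is a critical path λ = (z, z⁻, …, p).

If λ does not cover V, then z⁻ ∈ U(z, p), contradicting lemma 4.4. If it does, then (z, p | ∅) ∈ L. By (4.1) for this statement, V consists of κ and the part of λ from p to its first contact with κ. The rest of λ then covers the chordless path κ and ends at its interior vertex z, which is impossible. □

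**Proposition 4.1**
*If there is a complex, then some non-empty U(a, b) contains no pole.*

*Proof.* Start with any non-empty U(i, j). While the current set contains an end a of a complex with ends a, b, intersect it with U(a, b). This removes a and, by lemma 4.5, keeps the interior of every complex with ends a, b. We arrive at a non-empty set U* without poles. Let a, b be the last pair used. We show that U* = U(a, b).

Otherwise some fork T with feet a, b has a leaf z ∉ U*, while the rest Γ of its interior lies in U*. Choose T as small as possible, and let z⁻ be the neighbour of z in T. For some earlier pair, U = U(i, j) contains Γ and a but not z.

If T covers V, then {i, j} = {z, b} and the path of T from b to z is forbidden, which is impossible. So we may take T to be a rising fork. By minimality, either Γ is the interior B of its spine, or z⁻ is the only vertex of Γ adjacent to z. Lemma 4.2(iii) and the admissibility of T give:

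if (p, z | C) ∈ L and C misses Γ, then no free path from p to {a, b} misses C ∪ Γ ∪ {z}. (4.2)

*Case 1: z ∉ {i, j}.* In H^(z), take a smallest rising fork F with feet i, j whose interior contains a or b. After renaming, it contains a and has no higher vertex. So it misses Γ.

Suppose that z lies in a separator of i, j. If b ∉ F, lemma 4.2(iv) is contradicted. If b is a foot of F, lemma 4.2(iii) is contradicted. Otherwise a and b are both interior to the spine of F, and deleting a vertex between them contradicts (A3).

So z lies in no such separator. Extend F along T from a to z⁻. This is possible by (E), because Γ ⊆ U contains no pole. Since z cannot be added, a critical path runs from z through a to some p ∈ F. A separator of p, z that misses this path also misses B: this follows from lemma 4.4, or is trivial if the path covers V. So it misses Γ, contradicting (4.2).

*Case 2: z = i.* A free path runs from j through U to a. By (4.2) it meets Γ before {a, b}. Continuing from that contact along T to z gives a forbidden path. As Γ has no pole, we obtain a critical path that runs from z along T within Γ, and then along a path J outside T to a vertex p. Choose such a path with J shortest.

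This fork extends along T to all of Γ. Indeed, by (E) and lemma 4.2(i), an obstructing vertex would lie in a separator of z, p and be adjacent to z. Then Γ = B, contradicting lemma 4.4. Call the extended fork F′.

If z were adjacent to both a and b, it would be the interior of a complex with these ends, and so lie in U*. After renaming, z is not adjacent to a. Put A = F′ ∪ {a}. The path of T from z to a is free and has its interior in U_A(z, p). Hence a ∈ U_A(z, p), for otherwise the remaining vertices anterior to {a, z} would separate them and miss that path.

Take a shortest rising path from p through U_A(z, p) to a. By (4.2) it meets Γ. By the minimality of J, it first passes through all of J, and we may take J in this order. The path is chordless, so a is adjacent to no vertex of J.

Let C be a separator of a and some x ∈ J ∪ {z}, and suppose that C misses Γ. Then x ∈ J, and C meets J between x and Γ. So z is anterior to C. If C did not separate x from Γ in F′, the connection would pass through z ∉ C. Since z is joined to a by a free path missing C, this would contradict (A3).

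Finally, no separator of z, p contains a. So T∖{z} and F′ contradict lemma 4.2(v). □

**Proposition 4.2**
*There is a chain graph H with skeleton G whose minimal complexes are exactly the complexes.*

*Proof.* If there is no complex, take H = G. Otherwise let τ be a connected component of the set U(a, b) in proposition 4.1. Every path with at most one vertex outside τ is free, because τ has no pole.

We claim that every chordless path (x, Q, y) with ∅ ≠ Q ⊆ τ and x, y ∉ τ is a complex. If not, it is free, so {x, y} ≠ {a, b}. By lemma 4.3 we may assume that x = a.

Add to (a, Q) a branch through τ to b. This gives a fork by lemma 4.1, and y cannot be attached to it. By (E), either y lies in a separator of a, b, or the tree path from y to b is critical. In the second case Q ⊆ U(b, y), by (A2) in H^(a). Both cases contradict lemma 4.2(i), which proves the claim.

Add τ to H^(V∖τ), the chain graph fixed for V∖τ, as a highest chain component. By the claim, every new minimal complex is a complex. Conversely, a complex that meets τ has its ends outside τ. It therefore contains a path as in the claim, and so equals it. □

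## 5. The Markov property of the chain graph

Let H be as in proposition 4.2. By Markov equivalence, M_A = M(H_A) for every proper A. It remains to treat statements whose failure in H would involve every vertex. This requires two lemmas.

Let F be a complex of H with ends a, b, possibly with a rising path attached to its interior, and suppose that F does not cover V. Divide F into end segments α ∋ a and δ ∋ b and a subtree Γ.

Form H′ from H_{V∖Γ} by deleting α∖{a} and δ∖{b}. Add an arrow a → x whenever x was a child or neighbour of a deleted vertex of α, and likewise for b. If x is adjacent in H′ to both a and b, call these two edges *twins*. Put ξ = x_a − x_b.

**Lemma 5.1**
*Suppose that a and b have no common child in H′. Let (i, j | C) ∈ L, where i, j ∉ Γ and C meets Γ but misses α ∪ δ. Read vertices of α and δ as a and b, and put C′ = C∖Γ.*

*Give the edges of H′ small weights θ, equal on twins, and give each K_τ a unit diagonal. After changing the twin weights and the diagonal by O(|θ|²), we obtain a member of M(H′) with*

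Cov(x_i, ξ | x_C′) Cov(x_j, ξ | x_C′) = 0.

*Proof.* See Appendix.

The second lemma is a chain graph version of the walk-sum expansion (cf. Malioutov *et al.*, 2006).

**Lemma 5.2**
*For small weights and unit diagonals, Cov(x_u, x_v | x_C) is a sum over the superactive routes from u to v. A route with k colliders contributes (−1)^k times the product of its weights.*

*Proof.* We have Σ⁻¹ = I − Θ + Ξ, where Θ is the symmetric matrix of weights. The matrix Ξ = ∑ B_τ′K_τ⁻¹B_τ sums over routes of the form → — ⋯ — ←. Expand the inverse of the submatrix off C as a geometric series.

Each collider of a route can be traversed by one step of −Ξ or, if it misses C, by steps of Θ. In the second case the two contributions cancel. □

**Proposition 5.1**
*Every statement of L is a separation in H.*

*Proof.* Suppose that (i, j | C) is not. It holds in all proper induced subgraphs, so every vertex is anterior to C ∪ {i, j}. Choose an open route from i to j with the fewest colliders, say k. Subject to this, make the component τ of its highest collider as low as possible.

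We have k ≥ 1, since a valley contains no complex. The colliders lie in distinct components, since two in one component could be merged. Each is anterior to C, since otherwise a rising path to i or j would remove it. For each collider that misses C, fix a *drain*, that is, a rising path to a first vertex of C.

Let a and b be the parents flanking the highest collider. They are distinct and non-adjacent, since otherwise deleting that collider would improve the route. *Side 1* consists of the route from i to a and its drains. *Side 2* consists of the route from b to j and its drains. They have k₁ and k₂ colliders, where k = k₁ + k₂ + 1.

A component that meets a collider or drain of side 1 has a parent reached from i by an open route with fewer than k₁ colliders. By the minimality of k,

no parent of such a component is reached from j by an open route with at most k₂ colliders. (5.1)

The same holds with the sides interchanged.

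*Step 1: the choice of F.* The route may meet τ before its first collider. In that case we may take a to be the parent through which it leaves τ, and k₁ = 0. Treat b likewise. Choose a complex κ from a to b through τ with as few vertices of C as possible.

If κ misses C, attach a drain to form F, and put α = {a} and δ = {b}. The colliders and drains of the sides miss Γ, by (5.1). Their other sections reach the level of τ only on a rising path to i or j. A contact of such a path with Γ would give a route with fewer colliders. So the sides miss Γ.

If κ meets C, put F = κ. Again only the rising paths to i and j can meet its interior. The first can meet it only before the first vertex of C, since otherwise it would yield a complex with fewer vertices of C. Let α run from a to the first contact from i, if there is one, and reroute side 1 along α. Otherwise put α = {a}. Define δ likewise, and let Γ be the remainder.

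The statement already fails on F and the two sides, so together they cover V.

Suppose that F alone covers V. If F = κ, this contradicts lemma 4.1. Otherwise {i, j} = {a, b}, and the end z ∈ C of the drain is adjacent to both, by lemma 4.2(i). Then a → z ← b is a complex, which again contradicts lemma 4.1.

So H′ is defined. Its new arrows abbreviate rising paths that miss C, so allowing them does not affect the minimality of our route. Regard the sides as subgraphs of H′.

*Step 2: the sides are separate.* Let N₁ consist of the vertices joined to i, or to an end of an arrow of side 1, by an undirected path that misses C and uses only edges of the sides. Define N₂ likewise.

Each vertex of N₁ ends an open route from i with at most k₁ colliders, all below τ. If it has exactly k₁ and its last section is entered by an arrow, then that section is also below τ. Hence N₁ and N₂ are disjoint and non-adjacent, since a contact would give a better route. Together with (5.1), this shows that a and b have no common child in H′.

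Let H″ consist of the two sides and all twin edges. We claim that a superactive route from i in H″ has all its non-collider vertices in N₁ until one of them is a.

From t ∈ N₁∖{a}, an edge of the sides leads only to N₁ ∪ C. There is no twin edge at t, since t is not adjacent to b.

Now let the route pass from t through a collider to a parent p. The collider meets C, so its component τ′ in H meets a collider or drain of one side. By (5.1) this is side 1, and p ∉ N₂. If also p ∉ N₁, then the arrow from p is a twin into a or b. So τ′ is below τ and p is adjacent to b. Following side 1 into τ′, then going to p and b, and then following side 2 gives a better route. This proves the claim.

*Step 3: the covariances do not vanish.* Call an arrow of H″ *heavy* if it starts in (N₁ ∪ N₂)∖{a, b}. No twin is heavy. Give heavy arrows the weights t_eε^n, with n large. Give the other edges of H″ the weights t_eε, and the remaining edges of H′ weight zero. The constants t_e are generic, subject to being equal on twins. The changes in lemma 5.1 multiply the normalized weights by 1 + O(ε).

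Apply lemma 5.2 to Cov(x_i, ξ | x_C′). By step 2, the terms of lowest order come from routes that stop at their first non-collider visit to a and have the fewest heavy arrows. Such a route has at most one collider in each chain component of H″, since merging two would save a heavy arrow.

Its number of colliders is therefore the number of these components in which it meets C. This is determined by its monomial in the t_e. So equal monomials have equal signs, and the covariance is non-zero for small ε. The same holds for j, contradicting lemma 5.1. □

*Proof of (1) ⇒ (2) in theorem 3.1.* By proposition 5.1, M(H) ⊆ M. Choose one statement for each missing edge of G. Their normals, defined before lemma A.2, are linearly independent at Σ = I. They are rational in the parameters, so they are independent on a dense subset of the manifold M(H). By a dimension count they span its normal space there, in the coordinates K.

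Lemma A.2 and a passage to the limit now show that the minimizer of ℓ_S on M(H) also minimizes ℓ_S on M. For S ∈ M, the minimizer on M is S itself. Hence M ⊆ M(H). □

## Appendix. Proofs of lemmas 4.1, 4.2 and 5.1

**Lemma A.1**
*Let K₀, K₁ be inverse covariances of members of M, and let 0 < s < 1. Put K̄ = (1 − s)K₀ + sK₁ and c = (1 − s)log det K₀ + s log det K₁. Then some member of M has K ⪯ K̄ and log det K ≥ c.*

*Proof.* By uniqueness, f(S) = min_M ℓ_S is differentiable, and its gradient is the minimizer K(S). Also f(S) ≤ tr(K̄S) − c. So for η > 0 the function

f(S) − tr(K̄S) + η(log det S − tr S)

attains a maximum on S ≻ 0. There K(S) = K̄ + η(I − S⁻¹) ⪯ K̄ + ηI, and

log det K(S) ≥ c + tr{(K(S) − K̄)S} ≥ c − η|V|.

Take a limit point as η → 0. □

*Contraction.* Choose disjoint rooted trees in G, called *clusters*, and discard all other vertices. A cluster I receives the coordinate x_I of its root. Each other vertex v receives the coordinate z_v = (x_v − x_v′)/ε, where v′ is its neighbour towards the root.

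Let M⁰ be the set of positive definite limits of members of the model in these coordinates, along a sequence ε → 0 for which the sets converge. It is closed in the positive definite cone and inherits lemma A.1. It has two further properties.

First, let (p, q | C) ∈ L, where p ∈ I, q ∈ J, and C misses I and J. This *induces* on M⁰ the independence of x_I and x_J given the clusters that meet C and certain combinations of the z_v.

Second, let T be an admissible undirected tree or fork, divided into clusters. In a fork, the clusters of the feet must be end segments of the spine, rooted at the feet. Every law in the model of the contracted graph, with independent standard normal z_v, is then such a limit. To see this, write its conditional exponent using the actual ends of the edges of T, subtract ½∑z_v², and let ε → 0.

Products of these laws over disjoint trees lie in M⁰. We suppress the z_v in our examples, always taking them to be independent and standard.

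At Σ ∈ M⁰, the *normal* of an induced statement is g_Ig_J′ + g_Jg_I′. Here g_I is the vector of conditional covariances of all coordinates with x_I. The normal is a multiple of the gradient of the constraint with respect to K, and it is orthogonal to K.

**Lemma A.2**
*Let Σ ∈ M⁰ and S = Σ + N ⪰ 0, where N is a linear combination of normals at Σ. Then Σ minimizes ℓ_S on M⁰, and the minimum is log det Σ plus the dimension.*

*Proof.* Put K₀ = Σ⁻¹ and let K₁ be any competitor. Take K from lemma A.1. By concavity,

tr{K̄⁻¹(K̄ − K)} ≤ log det K̄ − c = O(s),

so K − K₀ = O(s). The constraints hold at both K and K₀, and ℓ_S has gradient N at K₀. Hence ℓ_S(K) − ℓ_S(K₀) = O(s²). By lemma A.1 this difference is at most s{ℓ_S(K₁) − ℓ_S(K₀)}. Let s → 0. □

Below we omit the dimension when quoting values of ℓ_S.

*Proof of lemma 4.1.* Suppose that (p, q | C) ∈ L fails in T. The relevant moral graph is then T with the feet joined. If the tree path from p to q missed C, it would be the spine, and C would miss T. The statement would then hold.

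So there are disjoint paths, missing C, from p and q to the two feet, and C meets the part of the spine between them. Call these paths clusters 1 and 3, and the middle part cluster 2. Both (1, 3 | 2) and (1, 3 | ∅) are induced, and the trees 1 — 2 and 2 — 3 are admissible.

Let Σ have unit variances and the single correlation Σ₁₂ = 1/3. Its two normals allow us to set S₂₃ = 2/3 and leave the other entries unchanged. The law with the single correlation Σ₂₃ = 2/3 has value log(5/9) < log(8/9), contradicting lemma A.2. □

*Proof of lemma 4.2(iii).* Let cluster 0 be the part of the free path outside F, and let clusters 1, 2, 3 be α, Γ, δ. The tree 0 — 1 is admissible. A separator of a, b induces a statement on 1, 3 that does not condition on 2.

In the first alternative, let Σ have unit variances and the single correlation Σ₁₂ = ρ, with ρ small. The normals allow S₁₃ = S₀₂ = r and S₂₃ = S₀₁ = rρ, where r = 4/5. The law with correlations rρ on 0 — 1 and 2 — 3 has value 2log(1 − r²ρ²) < log(1 − ρ²).

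In the second alternative, (0, 3 | 2) is induced. Let Σ be given by x₂ = x₁ − 2x₃ + w, with x₀, x₁, x₃, w independent and standard. The normal for 1, 3 gives a sample in which x₁ = x₃. The other normal adds covariances (η, 0, η) between x₀ and (x₁, x₂, x₃). For small η the result is semidefinite.

The law with x₂ = −x₃ + w, and with an independent pair x₀, x₁ of correlation η, has value log(1 − η²) < 0. Since Σ has value 0, both alternatives contradict lemma A.2. □

**Lemma A.3**
*Let S ⪰ 0 have kernel spanned by the linear form ξ, and let Σ₀ minimize ℓ_S on M⁰. Choose the remaining coordinates y, including x_Γ, to be independent of ξ under Σ₀, with inverse covariance Q.*

*Suppose that M⁰ contains a law Σ₁ under which x_Γ is standard and independent of the other coordinates. Suppose that it also contains every law obtained from Σ₁ by adding tξ to x_Γ. Put Δ = ℓ_S(Σ₁) − ℓ_S(Σ₀).*

*If mm′ ⪯ S_yy and m_Γ > √Δ, then M⁰ contains the law of (y + hξ, ξ) under Σ₀, for some h with m′Qh > 0.*

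*Proof.* Apply lemma A.1 to Σ₀ and the law with t = 1/s. Note that ℓ_S does not depend on t. Put P = K̄ − K ⪰ 0. The optimality of Σ₀ gives

tr(SP) + (log det K − c) ≤ sΔ.

Both terms are non-negative. So K_yy → Q and det K → det K₀ as s → 0. Also P_ξξ ≤ K̄_ξξ = 1/s + O(1). Therefore P_yξ is bounded, and

(m′P_yξ)² ≤ (m′P_yy m)P_ξξ ≤ Δ + O(s).

Moreover K̄_yξ → −e_Γ. A limit point of K thus has the stated form, with Qh = −K_yξ and m′Qh ≥ m_Γ − √Δ. □

The new law also minimizes ℓ_S. This gives a way to constrain h.

(P) Let S_η = S + ηN + O(η²), where N_ξξ = 0 and N_yξ = g. If Σ₀ minimizes ℓ_{S_η} up to O(η²), for both signs of η, then g′Qh = 0.

Indeed, the values of the two laws differ by −2ηg′Qh + O(η²).

We now apply this to a fork F with feet a, b and a subtree Γ of its interior. Prune F to the smallest tree containing a, b and Γ. Outside Γ there remain two end segments α, δ of the spine. If Γ misses the spine, there also remains a *trunk* u leading from the spine to Γ. Take all these as clusters, and put ξ = x_α − x_δ.

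If there is a trunk, replace x_u by x_u − tξ and take a further limit as t → ∞. The laws x_u = tξ + w, x_Γ = (θ/t)x_u + w′ converge to x_Γ = θξ + w′. So, with or without a trunk, the limit contains the line required in lemma A.3.

Let W consist of Γ and some further clusters disjoint from the pruned fork. Extend laws on W by independent standard coordinates.

**Lemma A.4**
*Let Σ and Σ₁ be laws on W obtained from products of admissible trees, with x_Γ standard and independent under Σ₁. Let S ≻ 0 be Σ plus normals of statements between clusters of W. Suppose that mm′ ⪯ S and m_Γ > {ℓ_S(Σ₁) − ℓ_S(Σ)}^{1/2}. Then there is an h with m′Σ⁻¹h > 0 and the following properties.*

(a) *h_x = 0 if the cluster x meets a separator of a, b.*

(b) *Let x be a single vertex and (a, x | C) ∈ L, where C misses α and the trunk. Then g_x′Σ⁻¹h = 0; that is, the residual of x on the clusters of W meeting C vanishes at h. The same holds for b and δ.*

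(c) *Let Γ be the whole interior of F. If (x, y | C) ∈ L and C misses a and all clusters of W, then h_xh_y = 0.*

*Proof.* Add to the sample the normal of a statement on a, b, so that x_α = x_δ. Lemmas A.2 and A.3 give a law in M⁰, and we take the W-part of its vector h.

(a) Under the new law, the statement gives Var(ξ | x_C) = Var(x_α + x_δ | x_C). The right side is at least the variance of x_α + x_δ given all other coordinates, including ξ. That variance is still 2. Since Var ξ = 2, ξ is uncorrelated with x_C.

(b) Add η times the normal of (a, x | C). Reduce the coefficient of the normal for a, b by a large multiple of η², to keep the sample semidefinite. Apply lemma A.2 and (P).

(c) Under the new law, the conditional covariance is h_xh_y Var(ξ | x_C), and this variance is positive. □

*Proof of lemma 4.2(i).* Let W = {Γ, y}, with a small correlation ρ. Take S = Σ, Σ₁ = I and m = e_Γ/2. A separator of a, y meets Γ, so (b) gives h_y = ρh_Γ. Either hypothesis gives h_y = 0. Thus h = 0, a contradiction.

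*Proof of (ii).* Let Σ be the Markov chain x — Γ — y with unit variances and a small correlation ρ on each edge. A separator of x, y meets Γ, and its normal allows S_xy = 1/2. Take Σ₁ = I and m = (2/3)^{1/2}Σ(e_x + e_y). Then mm′ ⪯ S and m_Γ² = 8ρ²/3 > −2log(1 − ρ²). So h_x + h_y > 0.

By (a) or (b), h_x equals 0 or ρ²h_y, and symmetrically. Thus h_x = h_y = 0, a contradiction.

*Proof of (iv).* Use the second fork in lemma A.4, with the given segment in the role of Γ. Call this segment cluster 1. Let cluster 2 be the rest of the interior of F, and let cluster 3 be b.

Let Σ have unit variances and the single small correlation Σ₁₂ = ρ. The normal for a, b allows S₁₃ = r and S₂₃ = rρ, where r = 4/5. Let Σ₁ have the single correlation rρ on 2 — 3, and put m = rΣe₂. Then m₁² = r²ρ² exceeds Δ = (1 − r²)ρ² + O(ρ⁴). So h₂ > 0, contradicting (a).

*Proof of (v).* Let W be F′ with Γ contracted, and let Σ have small positive weights. Take S = Σ, Σ₁ = I and m = e_Γ/2. The vectors g_x in (b) have zero Γ-coordinate and are close to the unit vectors e_x. So they span all vectors with zero Γ-coordinate. Hence h is a non-zero multiple of Σe_Γ. It is non-zero at both feet of F′, contradicting (c). □

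*Proof of lemma 5.1.* Contract α, δ and Γ, leaving the other vertices as single clusters. Put E = V∖Γ, so that M_E = M(H_E).

At each level, the parameters of M(H_E) describe a quadratic form in the span of the squares and edge monomials, modulo forms in lower variables. The new coordinates respect the levels. As ε → 0, each span converges to its space of initial forms, graded by degree in z. The part of degree zero gives the parameters of H′, and the limit contains every z_v².

At levels above a and b, the limit contains no non-zero form divisible by ξ. This is because a and b have no common child in H′ and no edge joins α to δ.

Let S₀ be the identity, except that x_a = x_b. At ε = 0, the function (2.1) for S₀ is stationary at Σ = I. Its Hessian there is positive definite, since a null direction would be a form divisible by ξ of the kind just excluded. By the implicit function theorem and convexity, the minimizer and the minimum depend smoothly on ε and on S ⪰ 0 near S₀.

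Take ε = 0, with z independent and standard in S. By the grading, the same holds in the minimizer, whose remaining part lies in M(H′). To first order, the weight of each edge is the corresponding entry of S. Among matrices with unit diagonal and kernel ξ, these entries are arbitrary, apart from equality on twins. So some such S has a minimizer Σ₀ with the prescribed parameters, up to the stated errors.

Extend S and Σ₀ by the identity on the coordinates of Γ. By (3.1) and smoothness, Σ₀ minimizes ℓ_S on M⁰. It remains a minimizer up to O(η²) under semidefinite perturbations of size η within the block E.

Apply lemma A.3 with Σ₁ = I and m = e_Γ. This is possible because F is admissible and Δ is small. We obtain h with h_Γ > 0, and (P) shows that h vanishes on the block E.

Under the resulting law, the coordinates of E are unchanged. The conditioning variables in Γ are informative, noisy observations of ξ. So the statement (i, j | C) reads

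Cov(x_i, x_j | x_C′) − γ Cov(x_i, ξ | x_C′) Cov(x_j, ξ | x_C′) = 0,

with γ > 0 and all covariances taken under Σ₀. The first term is zero because the statement also holds under Σ₀. □
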